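# Counting Jumps by Cross-Validation Under Arbitrary Noise: The Normal Law Is Least Favorable

Claude

*Autonomous unpublished manuscript*

The COPS procedure of Wang, Zou and Qiu (2022) ranks candidate jumps of a regression curve using the odd-indexed observations, and uses the even-indexed ones to decide where to cut the list. It involves neither a threshold nor a variance estimate, yet its consistency has been proved only under a moment condition. This paper asks for which noises the cut falls in the right place, and which noise is the hardest.

For i.i.d. noise, we show that the cut needs no moment, symmetry or continuity condition. With bandwidth $h$ and at most $h^{-3/4}$ candidates, the largest probability of overestimation over all noise laws is $h^{1/4+o(1)}$, and the normal law attains it. Changing one constant in the criterion lowers this to $h^{1/2+o(1)}$. Serial dependence, in contrast, can break the procedure. For stationary Gaussian noise with spectral density $g$, COPS is consistent if $g(0)<3g(\pi)$ and accepts every candidate if $g(0)>3g(\pi)$. The main tool is a sharp tail inequality for symmetric infinitely divisible laws.

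Limits are taken as $n\to\infty$. We write $A_n\lesssim B_n$ if $A_n/B_n$ is bounded, and $A_n\sim B_n$ if also $B_n\lesssim A_n$. The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor, in the i.i.d. case, on the noise law, unless stated otherwise.

## A Model and procedure

We observe
$$
Y_i=f\{i/(2n)\}+\varepsilon_i,\quad i=1,\dots,2n,\qquad f(t)=f_C(t)+\sum_{j=1}^{J^*}\delta_j^*\,\mathbb I(t\ge t_j^*),
$$
where $f_C$ is continuous and $\delta_j^*\neq0$. Put $\delta_{\min}=\min_j|\delta_j^*|$, with $\delta_{\min}=\infty$ if $J^*=0$.

Let $b=nh$ be an integer, $u_i=(i-1/2)/b$ and $s_r=\sum_{i=1}^b u_i^rK(u_i)$ for a kernel $K$. The one-sided local linear weights are
$$
w_i=\frac{(s_2-s_1u_i)K(u_i)}{s_0s_2-s_1^2},\qquad i=1,\dots,b.
$$
Set $v_i=w_i$ and $v_{1-i}=-w_i$ for $1\le i\le b$, and $v_i=0$ otherwise. For $k\in\mathcal G=\{b,\dots,n-b\}$, the jump estimates from the two halves are
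$$
\widehat\delta^O(k)=\sum_i v_{i-k}Y_{2i-1},\qquad \widehat\delta^E(k)=\sum_i v_{i-k}Y_{2i}. \tag{1}
$$
Wang et al. (2022) evaluate both halves at a common point. Here each half is evaluated midway between two of its own design points. This half-step shift gives the halves the same antisymmetric weights, a property the proofs use.

Let $X_k$ and $X_k'$ be the two sums in (1) with $\varepsilon$ in place of $Y$, and let $X$ have the law of $X_k$. Let $\beta$ be the largest absolute contribution of $f_C$ to either sum over $k\in\mathcal G$.

Candidates $\widehat k_1,\dots,\widehat k_{\bar J}$ are chosen in turn. A position in $\mathcal G$ is *available* if it is farther than $b$ from all earlier candidates, and $\widehat k_j$ is the smallest maximizer of $|\widehat\delta^O|$ over the available positions. Write $x_j=\widehat\delta^O(\widehat k_j)$ and $y_j=\widehat\delta^E(\widehat k_j)$. For a fixed $\gamma\in(0,1)$, let $\widehat J$ be the smallest minimizer over $0\le J\le\bar J$ of
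$$
\mathcal C(J)=\sum_{j=1}^{J}(y_j-2\gamma x_j)^2+\sum_{j=J+1}^{\bar J}y_j^2 .
$$
COPS is the case $\gamma=1/2$. Note that
$$
\mathcal C(J)-\mathcal C(J-1)=4\gamma(\gamma x_J^2-x_Jy_J). \tag{2}
$$

We separate errors of the cut from errors of the ranking. Let $\tau_j$ be the largest $i$ with $(2i-1)/(2n)<t_j^*$, and fix any sequence $\eta_n\to0$. Denote by $\mathcal R$ the event that the first $J^*$ candidates can be matched one-to-one with $\tau_1,\dots,\tau_{J^*}$, each to within $\eta_nb$. If $J^*=0$, then $\mathcal R$ always occurs.

## B Assumptions

The curve $f$, the number of jumps $J^*$ and the search range $\bar J$ may all vary with $n$.

**Assumption 1** (*Noises*)**.** The $\varepsilon_i$ are i.i.d. with an arbitrary law $F$, which may depend on $n$.

**Assumption 2** (*Kernel*)**.** $K$ is a Lipschitz probability density on $[0,1]$ with $K(0)>0=K(1)$. With $\mu_r=\int_0^1u^rK(u)\,du$, the function $\widetilde K(u)=(\mu_2-\mu_1u)K(u)/(\mu_2-\mu_1^2)$ satisfies $\int_0^1|\widetilde K|<3$.

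**Assumption 3** (*Bandwidth and search range*)**.** $nh\to\infty$, $\bar J\ge\max(J^*,1)$ and $\bar Jh\to0$.

**Assumption 4** (*Jump distance*)**.** $t_{j+1}^*-t_j^*\ge6h$ for $0\le j\le J^*$, where $t_0^*=0$ and $t^*_{J^*+1}=1$.

**Assumption 5** (*Smoothness*)**.** With $q_n=h\{\bar J+\log(1/h)\}$, we have $\Pr(|X|\ge A\beta)/q_n\to\infty$ for every fixed $A>0$.

The requirements $K(1)=0$ and $\int|\widetilde K|<3$ are additional to those of Wang et al. (2022). They hold for the Epanechnikov and triangular kernels, where the integral is about $1.57$ and $1.5$, respectively.

Assumption 5 keeps the bias below the extremes of the noise, since validation cannot expose a bias shared by both halves. It is automatic when $f_C$ is linear. If $F$ is fixed and nondegenerate and $f_C''$ is uniformly bounded, it holds whenever $nh^5=o\{\log(1/q_n)\}$; see Section D.6. For $\bar J\le h^{c-1}$, this covers the condition $nh^5/\log n\to0$ of Wang et al. (2022).

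The main difference from earlier work is Assumption 1. Wang et al. (2022) require a bounded standardized moment of order at least three. For piecewise constant signals, Zou, Wang and Li (2020) introduced order-preserved cross-validation and proved its consistency under moment conditions. Pein and Shah (2025) analyzed a modified criterion under sub-Gaussian or Bernstein conditions, with $(\bar J\log\bar J)^{1/2}=o(\log\log n)$. Chen et al. (2024) bounded the amount of overestimation at a nominal level, also under moment conditions. The idea that selection inflates a spurious estimate, and so supplies its own penalty, comes from Zou et al. (2020) and Wang et al. (2022, Lemma S.3).

Hore and Ramdas (2026) and Wei et al. (2026) give distribution-free guarantees of another kind. They run permutation tests at a chosen level and need exchangeable segments, which excludes a trend. We know of no earlier result that covers all noise laws for a cross-validated count of jumps, or that determines its worst-case error rate.

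## C Main results

Define $\kappa(\gamma)=\min(\gamma^2,1/2)$. The first theorem places no condition on the jump magnitudes.

**Theorem 1.** *Suppose Assumptions 1–5 hold.*

*(i) We have $\Pr(\mathcal R,\ \widehat J>J^*)\to0$. If also $nh/\log(1/h)\to\infty$, then for every $\epsilon>0$,*
$$
\Pr(\mathcal R,\ \widehat J>J^*)\lesssim h^{\kappa(\gamma)-\epsilon}+\bar Jh\log(1/h).
$$

*(ii) For some $c>0$ depending only on $K$ and $\gamma$,*
$$
\Pr(\mathcal R,\ \widehat J<J^*)\lesssim J^*(h^c+e^{-cnh}).
$$

Thus, with a bounded number of jumps, COPS is asymptotically correct whenever its ranking is correct. The next theorem shows that the rate in (i) is sharp.

**Theorem 2.** *Let $f\equiv0$, $h\to0$, $nh\to\infty$ and $1\le\bar J\le1/(4h)$, and suppose Assumptions 1–2 hold. Then:*

*(a) $\Pr(\widehat J>0)\ge h^{\gamma^2+o(1)}$ for normal noise;*

*(b) $\Pr(\widehat J>0)\gtrsim h^{1/2}$ for a sequence of laws on $\{-1,0,1\}$;*

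*(c) $\Pr(\widehat J>0)\gtrsim\bar Jh$ for a sequence of contaminated normal laws.*

*Consequently, $\sup_F\Pr(\widehat J>0)\to0$ if and only if $\bar Jh\to0$. If $\bar Jh\to0$ and $nh/\log(1/h)\to\infty$, then*
$$
\sup_F\Pr(\widehat J>0)=h^{o(1)}\{h^{\kappa(\gamma)}+\bar Jh\}. \tag{3}
$$

For COPS with $\bar J\lesssim h^{-3/4}$, the right side of (3) is $h^{1/4+o(1)}$. No law, however heavy-tailed, skewed or discrete, has a worse exponent than the normal. With $\gamma=1/\sqrt2$ and $\bar J\lesssim h^{-1/2}$, the exponent doubles to $1/2$. A larger $\gamma$ gains nothing more in the worst case, because of the rare outliers in (b).

Conditions on the jump magnitudes enter through the ranking. The following ones are the same for every $\gamma$.

**Corollary 1.** *Under Assumptions 1–5, $\Pr(\mathcal R,\ \widehat J=J^*)\to1$ for a suitable $\eta_n\to0$ in each of these cases:*

*(a) $\max_k|X_k|=o_p(\delta_{\min})$;*

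*(b) $J^*$ is bounded and $\Pr\{(1+\epsilon)\max_k|X_k|\le\delta_{\min}\}\to1$ for some $\epsilon>0$.*

Wang et al. (2022) assume bounded jumps with $\delta_{\min}/\sqrt{\log n/(nh)}\to\infty$ and spacings of larger order than $h$. They ask whether the conditions on magnitude and spacing can be weakened. Corollary 1 weakens both. For normal noise, (b) holds once $J^*$ is bounded and $\delta_{\min}\ge(1+\epsilon)\{2\operatorname{Var}(X)\log(1/h)\}^{1/2}$, by Lemma 6 below.

For a fixed curve with bounded $f_C''$, a fixed nondegenerate $F$ and $h\sim n^{-1/5}$, any moment of order greater than $5/4$ suffices (Section D.6). The power of the ranking does still depend on the tails, through $\max_k|X_k|$.

The reason behind Theorem 1 is as follows. At a leading spurious candidate, $x_j$ is an extreme of about $1/h$ draws, while $y_j$ is a fresh draw. We must therefore compare the tail of $X$ at two levels. Whatever $F$ is, the tail of $X$ is comparable to that of a symmetric infinitely divisible law, and these laws satisfy a common inequality.

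**Proposition 1.** *Let $a>1$, $0<t\le1$ and $\alpha>\max(a^2/t,2)$. There is $c=c(a,t,\alpha)>0$ such that every symmetric real Lévy process $\Pi$ satisfies*
$$
\Pr(\Pi_t>ax)\ge c\,\{\Pr(\Pi_1>x)\}^{\alpha}\qquad\text{for all }x>0.
$$

The inequality fails for $\alpha<a^2/t$, as Brownian motion shows. It also fails for $\alpha<2$: take jumps $\pm1$ at a vanishing rate and $x=1/a$. The closest results we know are the general two-sided estimates for symmetric sums of Hitczenko and Montgomery-Smith (1998) and Klass and Nowicki (2007). They lose constant factors in the level or in the exponent, and so do not identify the exponent in (3). Like theirs, our proof separates small and large summands. The small ones are treated by Cramér's exponential tilting.

Finally, we drop independence.

**Theorem 3.** *Suppose Assumptions 2–4 hold.*

*(i) Let $(\varepsilon_i)$ be a fixed centered stationary Gaussian sequence with absolutely summable autocovariances. Put $g(\omega)=\sum_l\operatorname{Cov}(\varepsilon_0,\varepsilon_l)\cos(l\omega)$, assume $g(0)+g(\pi)>0$, and define*
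$$
\rho=\frac{g(0)-g(\pi)}{g(0)+g(\pi)},\qquad T_n=\{2\operatorname{Var}(X)\log(1/h)\}^{1/2}.
$$
*Assume $J^*<\bar J=h^{-o(1)}$, $\beta=o(T_n)$ and $T_n=o(\delta_{\min})$. Then $\Pr(\widehat J=J^*)\to1$ if $\rho<\gamma$, and $\Pr(\widehat J=\bar J)\to1$ if $\rho>\gamma$.*

*(ii) Let $f\equiv0$ and $\varepsilon_i=\zeta_i+\phi\zeta_{i-1}$, with i.i.d. standard Cauchy $\zeta_i$. Then $\liminf\Pr(\widehat J>0)>0$ for every $\phi\in(0,1)$.*

For COPS, $\rho<1/2$ means $g(0)<3g(\pi)$. Gaussian AR(1) and MA(1) noises with coefficient $\phi\in(-1,1)$ both have $\rho=2\phi/(1+\phi^2)$. The transition is therefore at $\phi=2-\sqrt3\approx0.268$, and it moves to $\sqrt2-1$ when $\gamma=1/\sqrt2$. Part (ii) shows that heavy tails and weak dependence, each harmless to the cut by itself, defeat it together.

That correlation can mislead cross-validation is classical in smoothing (Hart, 1991). Pelagatti et al. (2026) observe it numerically for splines with discontinuities. Theorem 3 locates the boundary for order-preserved splitting. The critical case $\rho=\gamma$ and data-driven bandwidths are not treated here.

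## D Proofs

### D.1 Proof of Proposition 1

By scaling, take $x=1$. It suffices to find $L_0$ such that, for $L\ge L_0$,
$$
\Pr(\Pi_1>1)\ge e^{-L}\quad\Longrightarrow\quad\Pr(\Pi_t>a)\ge e^{-\alpha L}. \tag{4}
$$
The proposition then holds with $c=e^{-\alpha L_0}$.

Put $a_3=\lfloor a\rfloor+1$, so that $a<a_3\le\max(a^2,2)$. Choose, in this order:

- numbers $a<a_1<a_2<a_3$ with $\alpha_0:=\max(a_2^2/t,2)<\alpha$;
- $\epsilon\in(0,1)$ with $(\alpha_0+3\epsilon)/(1-\epsilon)\le\alpha$;
- an integer $N$ with $a_1(1-1/N)>a$;
- $u=\epsilon(1-a_1/a_2)^2/(2N)$.

Write $\Pi=S+B$, where $B$ collects the jumps larger than $u$ in absolute value. The processes $S$ and $B$ are independent and symmetric. Let $\nu$ be the Lévy measure and $\Lambda=\nu\{(u,\infty)\}$.

Suppose first that $\Lambda>\epsilon L$. For large $L$, with probability at least $1/2$ the process $B$ has at least $2a^2/u^2$ jumps by time $t$. Given their absolute values, $B_t$ is a Rademacher sum with variance at least $2a^2$. By the Paley–Zygmund inequality, $|B_t|>a$ with conditional probability at least $1/12$. Hence $\Pr(\Pi_t>a)\ge1/96$, and (4) holds. From now on, assume $\Lambda\le\epsilon L$.

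*Step 1: dividing the level.* Partition $\{\Pi_1>1\}$ according to the largest $s\in\{0,1/N,\dots,1\}$ not exceeding $\max(S_1,0)$. With $s'=(1-s-1/N)_+$, each part has probability at most $2\Pr(S_1\ge s)\Pr(B_1\ge s')$. The factor $2$ covers the cases $s=0$ and $s=1$, by symmetry. So for some $s$, the numbers $L_S=-\log\Pr(S_1\ge s)$ and $L_B=-\log\Pr(B_1\ge s')$ satisfy
$$
L_S+L_B\le L+\log(2N+2). \tag{5}
$$

*Step 2: large jumps.* Let $B^+$ be the sum of the positive jumps of $B$. If $B_1\ge s'$, then some set of at most $\lceil1/u\rceil$ positive jumps has sum at least $s'$. Retaining each jump independently with probability $t/a_3$ gives
$$
\Pr(B^+_{t/a_3}\ge s')\ge(t/a_3)^{\lceil1/u\rceil}e^{-L_B}.
$$
Now $B_t^+$ is a sum of $a_3$ independent copies of $B^+_{t/a_3}$. Independently of $B^+$, there is no negative jump of $B$ by time $t$ with probability $e^{-t\Lambda}$. Therefore
$$
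-\log\Pr(B_t\ge a_3s')\le a_3L_B+\epsilon L+C. \tag{6}
$$

*Step 3: small jumps.* Put $I=\alpha_0L_S+\epsilon L$. We claim that
$$
-\log\Pr(S_t\ge a_1s)\le(I+\log2)/(1-\epsilon). \tag{7}
$$
This is clear if $s=0$. If $s>0$, then $S$ is nondegenerate by (5), and
$$
\psi(\lambda)=\log\mathbb Ee^{\lambda S_1}=\sigma^2\lambda^2/2+\int_{|z|\le u}(\cosh\lambda z-1)\,\nu(dz)
$$
is a power series in $\lambda^2$ with nonnegative coefficients. In particular, $\psi(r\lambda)\le r^2\psi(\lambda)$ for $0\le r\le1$. Since $z\coth z\le1+z$ for $z>0$, we also have $\psi''(\lambda)\le(u+1/\lambda)\psi'(\lambda)$.

Choose $\lambda>0$ with $t\{\lambda\psi'(\lambda)-\psi(\lambda)\}=I$, and put $\mu=t\psi'(\lambda)$. Chernoff's bound with parameter $\lambda t/a_2$ gives $L_S\ge\lambda ts/a_2-(t/a_2)^2\psi(\lambda)$. Thus
$$
\lambda\mu-t\psi(\lambda)=I\ge(a_2^2/t)L_S\ge\lambda a_2s-t\psi(\lambda).
$$
It follows that $\mu\ge a_2s\ge1/N$. Also, $\lambda\mu\ge I\ge\epsilon L$.

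Let $Q$ be the tilted probability with density $\exp\{\lambda S_t-t\psi(\lambda)\}$. Under $Q$, the variable $S_t$ has mean $\mu$, and for large $L$,
$$
\frac{\operatorname{Var}_Q(S_t)}{\mu^2}\le\frac u\mu+\frac1{\lambda\mu}\le uN+\frac1{\epsilon L}\le\epsilon(1-a_1/a_2)^2 .
$$
By Chebyshev's inequality, $E=\{S_t\ge a_1s\}$ has $Q(E)\ge1-\epsilon$. The relative entropy of $Q$ is $I$, so the log-sum inequality gives $I\ge-Q(E)\log\Pr(E)-\log2$. This proves (7).

Finally, $a_1s+a_3s'\ge a_1(1-1/N)>a$ and $a_3\le\alpha_0$. By independence and (5)–(7),
$$
-\log\Pr(\Pi_t>a)\le\frac{(\alpha_0+2\epsilon)L+C}{1-\epsilon}\le\alpha L
$$
for large $L$. All constants depend only on $(a,t,\alpha)$. □

### D.2 Proof of Theorem 1

Let $R(d)=\sum_{i>|d|}w_i$, so that $R(0)=1$ and $R(d)=0$ for $|d|\ge b$. The $j$th jump contributes $\delta_j^*R(k-\tau_j)$ to $\widehat\delta^O(k)$. It contributes $\delta_j^*R(k-\tau_j')$ to $\widehat\delta^E(k)$, for some $\tau_j'\in\{\tau_j-1,\tau_j\}$. By Assumption 4, the $\tau_j$ are at least $5b$ from each other and from $0$ and $n$, so at most one jump contributes at any position. Define
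$$
M(\tau)=\max_{|k-\tau|\le b}|X_k|,\qquad D(\tau)=\max_{|k-\tau|\le b}|X_k-X_k'|.
$$
We begin with four lemmas, each valid for all sufficiently large $b$.

**Lemma 1.** *Under Assumption 2:*

*(i) $|v_i|\le C/b$ for all $i$, $|v_{i+1}-v_i|\le C/b^2$ for $i\ne0$, and there is $c_0\in(0,1)$ with $w_i\ge c_0/b$ for $i\le c_0b$;*

*(ii) $|R(d)|\le\min\{1-c|d|/b,\ C(1-|d|/b)^2\}$ for $|d|\le b$.*

*Proof.* Since $s_r=b\mu_r+O(1)$, we have $bw_i=\widetilde K(u_i)+O(1/b)$ and $|w_i|\le C(1-u_i)/b$. These give (i) and the second bound in (ii).

The weights change sign at most once, from positive to negative. So for $d\ge0$, the function $R$ first decreases and then increases to $R(b)=0$. As $R(d)\le1-c_0d/b$ for $d\le c_0b$, we get $R(d)\le1-cd/b$ for all $d\le b$. Finally, $R(d)\ge-(\sum_i|w_i|-1)/2\ge-1+c$, because $\int|\widetilde K|<3$. □

Under Assumption 1, $X$ has the law of $\sum_{i\le b}w_i\xi_i$, where the $\xi_i$ are i.i.d. copies of the symmetric variable $\varepsilon_1-\varepsilon_2$. We use two standard inequalities for independent symmetric variables $Z_i$ and numbers $|a_i|\le1$ (Ledoux and Talagrand, 1991, Proposition 2.3 and Theorem 4.4). Lévy's inequality and the contraction principle state, respectively, that
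$$
\Pr\Big(\max_l\Big|\sum_{i\le l}Z_i\Big|>z\Big)\quad\text{and}\quad\Pr\Big(\Big|\sum_ia_iZ_i\Big|>z\Big)
$$
are at most $2\Pr(|\sum_iZ_i|>z)$.

**Lemma 2.** *Under Assumptions 1–2, for $z\ge0$ and $|a_i|\le1/b$, each of*
$$
\Pr\Big(\Big|\sum_{i\le4b}a_i\xi_i\Big|>Cz\Big),\qquad\Pr\{D(\tau)>Cz\},\qquad\Pr\{M(\tau)>Cz\}
$$
*is at most $C\Pr(|X|>z)$.*

*Proof.* Split the first sum into a bounded number of runs of length at most $c_0b$. By Lemma 1(i) and contraction, each run exceeds $z/c_0$ in absolute value with probability at most $2\Pr(|X|>z)$. This gives the first bound.

Summation by parts bounds $D(\tau)$ by $C/b$ times the largest absolute partial sum of $4b$ variables $\varepsilon_{2i-1}-\varepsilon_{2i}$. Lévy's inequality then reduces the second bound to the first.

For the third, condition on the odd half and take $k$ attaining $M(\tau)$. Since $X_k'$ is symmetric, $D(\tau)\ge M(\tau)$ with conditional probability at least $1/2$. □

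**Lemma 3.** *Under Assumptions 1–2, for any $r\in(0,1)$ and $0<\epsilon<\kappa(r)$, there are $c,C>0$ such that*
$$
\Pr(|X|>rz)\le C\{\Pr(|X|>z)+e^{-cb}\}^{\kappa(r)-\epsilon}\qquad\text{for all }F\text{ and all }z\ge0 .
$$

*Proof.* The case $z=0$ is trivial. Let $z>0$ and $p=\Pr(|X|>z)$, and fix a small $\eta>0$.

Divide $\{1,\dots,b\}$ into $N$ runs whose lengths $b_1,\dots,b_N$ differ by at most one. Obtain $\widetilde X$ from $X$ by replacing all weights in run $l$ by the first one, $\widetilde w_l$. Each weight changes by at most $C/(Nb)$. For a large fixed $N$, Lemma 2 gives
$$
\Pr(|X-\widetilde X|>\eta z)\le Cp. \tag{8}
$$

Take independent Poisson processes $P_l$ with rates $b_l$ and independent copies $\xi_{li}$ of $\xi_1$. Then $\Pi_t=\sum_l\widetilde w_l\sum_{i\le P_l(t)}\xi_{li}$ is a symmetric Lévy process. We have $\Pr\{P_l(1)\ge b_l\}\ge1/2$ and $\Pr\{P_l(1-\eta)>b_l\}\le e^{-cb}$. Conditioning on the counts and using contraction, we obtain, for every $x\ge0$,
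$$
\Pr(|\widetilde X|>x)\le2^{N+1}\Pr(|\Pi_1|>x),\qquad
\Pr(|\Pi_{1-\eta}|>x)\le2\Pr(|\widetilde X|>x)+Ne^{-cb}.
$$
Together with (8), these give
$$
\Pr(|X|>rz)\le Cp+C\Pr\{|\Pi_1|>(r-\eta)z\},\qquad
\Pr\{|\Pi_{1-\eta}|>(1+\eta)z\}\le C(p+e^{-cb}).
$$
Now apply Proposition 1 with $t=1-\eta$, $a=(1+\eta)/(r-\eta)$ and $\alpha=1/\{\kappa(r)-\epsilon\}$. This is allowed for small $\eta$, since $\max(a^2/t,2)\to1/\kappa(r)$ as $\eta\to0$. □

The next lemma controls the part of a jump's response that survives the removal of its candidate.

**Lemma 4.** *Under Assumptions 2 and 4, let $\widehat k$ be the first candidate within distance $b$ of $\tau_j$, and let $d=|\widehat k-\tau_j|$. Then $|\delta_j^*|d/b\le C\{M(\tau_j)+\beta\}$. At any $k$ with $|k-\widehat k|>b$, the $j$th jump contributes at most $C(d/b)\{M(\tau_j)+\beta\}$ in absolute value to either estimate in (1).*

*Proof.* The position $\tau_j$ is available when $\widehat k$ is chosen. Hence
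$$
|\delta_j^*|-M(\tau_j)-\beta\le|\widehat\delta^O(\widehat k)|\le|\delta_j^*|(1-cd/b)+M(\tau_j)+\beta,
$$
which proves the first claim. If $|k-\widehat k|>b$, then $k$ is at least $b-d$ from both $\tau_j$ and $\tau_j'$. By Lemma 1(ii), the contribution is at most $C|\delta_j^*|(d/b)^2$, and the second claim follows from the first. □

We next set up reference blocks containing no jumps. Put $m=\lfloor1/(10h)\rfloor$. Since $J^*h\to0$, we can choose $m$ multiples of $5b$ in $[5b,n-5b]$ that are at least $5b$ from every $\tau_j$. Call them the *reference points*. Let $M_{(1)}\ge\dots\ge M_{(m)}$ be the ordered values of $M$ at these points, and $M^*_{(1)}\ge\dots\ge M^*_{(J^*)}$ the ordered values of $M(\tau_j)$.

For each reference point, select a position attaining its maximum. These positions are at least $3b$ apart, so a candidate removes at most one of them. A candidate within $b$ of a jump removes none. Consequently, on $\mathcal R$,
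$$
|x_j|\ge M_{(1)}-\beta\quad(j\le J^*),\qquad|x_{J^*+r}|\ge M_{(r)}-\beta\quad(1\le r\le\bar J-J^*). \tag{9}
$$

**Proof of Theorem 1–(i)**

Fix a small $\epsilon>0$ and a large constant $A\ge1/\epsilon$. Let $\ell$ be an integer with $1\le\ell<m/2$, and choose $T\ge0$ such that
$$
\Pr(|X|>T)\le2\ell/m\le\Pr(|X|\ge T).
$$
Let $\mathcal E$ be the event that
$$
M^*_{(r)}\le M_{(r)}\ \text{ for all } r\le J^*,\qquad M_{(\bar J)}\ge A\beta,\qquad M_{(\ell)}\ge T .
$$

The $m+J^*$ block maxima are i.i.d. List them in decreasing order, breaking ties at random. By the ballot theorem, the probability that the jump blocks ever outnumber the reference blocks in an initial segment of the list is $J^*/(m+1)$. This bounds the failure probability of the first requirement. By the binomial Chernoff bound and Assumption 5, the second fails with probability at most $\exp\{-m\Pr(|X|\ge A\beta)/8\}\le h$ for large $n$. The third fails with probability at most $e^{-\ell/4}$. Thus
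$$
\Pr(\mathcal E^c)\le C(J^*+1)h+e^{-\ell/4}. \tag{10}
$$

Both $\mathcal R$ and $\mathcal E$ are determined by the odd half. Condition on that half, and suppose both occur. Write $\tilde x_r=x_{J^*+r}$ and $y_{J^*+r}=e_r+Z_r$, where $Z_r=X'_{\widehat k_{J^*+r}}$. Conditionally, $e_r$ is nonrandom and $Z_r$ has the law of $X$. By (9), $|\tilde x_r|\ge(1-\epsilon)M_{(r)}$.

Each jump contributes to at most two of the $e_r$, because candidates are more than $b$ apart. By Lemma 4, for every $s\le\bar J-J^*$,
$$
\sum_{r\le s}e_r^2\le Cs\beta^2+C\eta_n^2\sum_{r\le s\wedge J^*}(M^*_{(r)})^2
\le C(A^{-2}+\eta_n^2)\sum_{r\le s}M_{(r)}^2\le\epsilon^2\sum_{r\le s}\tilde x_r^2,
$$
once $A$ and $n$ are large. Put $\gamma_1=\gamma-\epsilon$. By (2) and the Cauchy–Schwarz inequality, $\widehat J>J^*$ implies that
$$
\sum_{r\le s}\tilde x_rZ_r>\gamma_1\sum_{r\le s}\tilde x_r^2\qquad\text{for some }s\ge1. \tag{11}
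$$

If (11) holds with $s\le\ell$, then $|Z_r|>(\gamma-2\epsilon)T$ for some $r\le\ell$. By Lemma 3 and $\kappa(\gamma-2\epsilon)\ge\kappa(\gamma)-4\epsilon$, this has probability at most $C\ell(\ell h+e^{-cb})^{\kappa(\gamma)-5\epsilon}$.

Now consider $s>\ell$. Outside an event of probability $2\ell\bar J/m$, all $|Z_r|$ are at most $T$. If $T=0$, this rules out (11), so assume $T>0$.

Order the spurious candidates by position and assign them alternately to two classes. Windows in the same class are disjoint, so the corresponding $Z_r$ are independent and symmetric. Put $\lambda=\gamma_1/T^2$ and, for either class $\mathcal I$,
$$
H_s^{\mathcal I}=\sum_{r\le s,\ r\in\mathcal I}\left\{\lambda\tilde x_rZ_r\mathbb I(|Z_r|\le T)-\lambda^2T^2\tilde x_r^2/2\right\}.
$$
Since $\cosh z\le e^{z^2/2}$, the sequence $\exp(H_s^{\mathcal I})$ is a supermartingale starting at one.

If (11) holds with $s>\ell$ and all $|Z_r|\le T$, then the two values $H_s^{\mathcal I}$ have sum greater than
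$$
\frac{\gamma_1^2}{2T^2}\sum_{r\le s}\tilde x_r^2\ge\frac{\gamma_1^2(1-\epsilon)^2\ell}{2}.
$$
By the maximal inequality for nonnegative supermartingales, the probability that this happens for any $s$ is at most $2e^{-c\ell}$.

Combining these bounds with (10) yields
$$
\Pr(\mathcal R,\ \widehat J>J^*)\le C\left\{\ell(\ell h+e^{-cb})^{\kappa(\gamma)-5\epsilon}+\ell\bar Jh+e^{-c\ell}\right\},
$$
with constants independent of $\ell$. Letting $n\to\infty$ and then $\ell\to\infty$ proves the first assertion. For the second, take $\ell=\lceil C'\log(1/h)\rceil$ with $C'$ large, and note that $e^{-cb}\le h$ eventually. Since $\epsilon$ is arbitrary, the rate follows. □

**Proof of Theorem 1–(ii)**

Assume $J^*\ge1$, take $\ell=\lceil4\log(1/h)\rceil$, and work on $\mathcal R\cap\mathcal E$. Let candidate $j\le J^*$ be matched to a jump of size $\delta$ at $\tau$. By (9) and the availability of $\tau$,
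$$
|x_j|\ge(1-\epsilon)M_{(1)}\ge(1-\epsilon)T,\qquad|\delta|\le|x_j|+M(\tau)+\beta\le3|x_j|.
$$
In particular, $x_j\ne0$. For large $n$,
$$
|y_j-x_j|\le D(\tau)+2\beta+C|\delta|/b\le D(\tau)+4\epsilon|x_j|.
$$
If $\widehat J<J^*$, then (2) gives $x_jy_j\le\gamma x_j^2$ for some $j\le J^*$. For that $j$ and small $\epsilon$,
$$
D(\tau)\ge(1-\gamma-4\epsilon)|x_j|>(1-\gamma)T/2 .
$$
By Lemmas 2–3, each jump satisfies this inequality with probability at most $C(\ell h+e^{-cb})^{c}$. A union bound and (10) complete the proof. □

### D.3 Proof of Corollary 1

The following lemma does not use independence. Put
$$
\Xi=\beta+\max_{j\le J^*}\max_{|k-\tau_j|\le b}\max(|X_k|,|X_k'|).
$$

**Lemma 5.** *Under Assumptions 2–4, suppose that $\Xi=o_p(\delta_{\min})$ and $\Pr\{(1+\epsilon)\max_k|X_k|\le\delta_{\min}\}\to1$ for some $\epsilon>0$. Then $\Pr(\mathcal R)\to1$ for some $\eta_n\to0$, and $\max_{j\le J^*}|y_j/x_j-1|=o_p(1)$.*

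*Proof.* Choose $r_n\to0$ such that, with probability tending to one, $\Xi\le r_n\delta_{\min}$ and $(1+\epsilon)\max_k|X_k|\le\delta_{\min}$. Work on this event.

Suppose fewer than $J^*$ candidates have been chosen, each within $b$ of a different jump. An unmatched $\tau_j$ is available, and $|\widehat\delta^O(\tau_j)|\ge(1-r_n)\delta_{\min}$. By Lemma 4, an available position farther than $b$ from all unmatched jumps has
$$
|\widehat\delta^O(k)|\le\{(1+\epsilon)^{-1}+Cr_n\}\delta_{\min}.
$$
So the next candidate lies within $b$ of an unmatched jump. By Lemma 4 again, it lies within $Cr_nb$. Induction gives $\mathcal R$ with $\eta_n=Cr_n$. At a matched candidate, both estimates equal the jump size times $1+O(r_n+1/b)$. □

**Proof of Corollary 1**

For $J^*=0$, use Theorem 1–(i). Otherwise, the bound on $M_{(\bar J)}$ used for (10) shows that $\Pr(\max_k|X_k|\ge A\beta)\to1$ for every $A$. Hence $\beta=o(\delta_{\min})$ in both cases.

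In case (a), $\Xi=o_p(\delta_{\min})$ because $(X_k')$ and $(X_k)$ have the same law. In case (b), $\Pr(|X|>\delta_{\min})\to0$. Lemmas 2–3 then give $M(\tau_j)=o_p(\delta_{\min})$, and again $\Xi=o_p(\delta_{\min})$ since $J^*$ is bounded.

Lemma 5 and (2) now give $\Pr(\mathcal R,\ \widehat J\ge J^*)\to1$. Theorem 1–(i) excludes overestimation. □

### D.4 Proof of Theorem 2

We state the Gaussian bounds in the generality needed for Theorem 3. For the inequalities of Dudley, Borell–TIS and Slepian, see Adler and Taylor (2007).

**Lemma 6.** *Let the noise, $\rho$ and $T_n$ be as in Theorem 3(i). Suppose Assumption 2 holds, $h\to0$ and $b\to\infty$.*

*(i) For every fixed real $\lambda$, $\ \max_k|X_k+\lambda(X_k'-\rho X_k)|\le\{\sqrt{1+\lambda^2}+o_p(1)\}T_n$.*

*(ii) If Assumptions 3–4 hold and $\bar J=h^{-o(1)}$, then $M_{(\bar J)}\ge\{1-o_p(1)\}T_n$.*

*Proof.* Let $\|v\|^2=\sum_iv_i^2\sim1/b$. By Lemma 1, the ratio $\sum_iv_iv_{i+l}/\|v\|^2$ tends to one for fixed $l$, and it is bounded by one in absolute value. Dominated convergence over even and odd lags gives
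$$
\frac{\operatorname{Var}(X_k)}{\|v\|^2}\to\frac{g(0)+g(\pi)}2,\qquad
\frac{\operatorname{Cov}(X_k,X_k')}{\|v\|^2}\to\frac{g(0)-g(\pi)}2 .
$$
Thus $G_k=X_k+\lambda(X_k'-\rho X_k)$ has variance at most $\{1+\lambda^2+o(1)\}\operatorname{Var}(X)$.

Since $g$ is bounded, $\mathbb E(G_k-G_{k'})^2\le C|k-k'|/b^2$. By Dudley's bound, the expected maximum of $|G_k|$ over $b$ consecutive positions is $O(b^{-1/2})=o(T_n)$. The Borell–TIS inequality and a union bound over $O(1/h)$ such blocks prove (i).

For (ii), the correlations of $X_k$ at distinct reference points are at most some positive $r_n\to0$, by summability of the autocovariances. Form $\bar J$ disjoint groups of $\lfloor m/\bar J\rfloor=h^{-1+o(1)}$ reference points. By Slepian's inequality, the standardized maximum in a group stochastically dominates
$$
\sqrt{1-r_n}\max_{1\le l\le\lfloor m/\bar J\rfloor}N_l+\sqrt{r_n}\,N_0,
$$
where the $N_l$ are independent standard normal variables. For fixed $\epsilon\in(0,1)$, a group maximum is therefore below $(1-\epsilon)T_n$ with probability at most $\exp(-h^{-c})+h^{\epsilon^2/(4r_n)}=o(h)$. A union bound over the groups proves (ii). □

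**Proof of Theorem 2**

By (2), $x_1y_1>\gamma x_1^2$ implies $\widehat J>0$.

(a) By Lemma 6(i) with $\lambda=0$, we have $|x_1|\le(1+\epsilon)T_n$ with probability tending to one. Given the odd half, $y_1$ is normal with mean zero and variance $\operatorname{Var}(X)$. Hence
$$
\Pr(\widehat J>0)\ge\tfrac12\left[1-\Phi\left\{\gamma(1+\epsilon)\sqrt{2\log(1/h)}\right\}\right]=h^{\gamma^2(1+\epsilon)^2+o(1)}
$$
for every $\epsilon>0$.

(b) Let $\varepsilon_i=\pm1$ with probability $p/2$ each and $\varepsilon_i=0$ otherwise, where $p=\sqrt h/(4b)$. Then $np\to\infty$. In the odd half, the expected number of pairs of nonzero values less than $2b$ apart is at most $2nbp^2=1/8$. So with probability at least $1/2$,
$$
0<|x_1|\le w_{\max}:=\max_i|w_i| .
$$
By Lemma 1(i), at least $cb$ indices satisfy $|w_i|>\gamma w_{\max}$. Suppose the even window at $\widehat k_1$ contains exactly one nonzero value, at such an index, with the sign that makes $x_1y_1>0$. Then $x_1y_1>\gamma x_1^2$. This has conditional probability at least $cb(p/2)(1-p)^{2b}\gtrsim\sqrt h$.

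(c) Let $\varepsilon_i=N_i+H\zeta_i$, with all variables independent. Here $N_i$ is standard normal, and $\zeta_i=\pm1$ with probability $1/(2n)$ each and is zero otherwise. For each $i$ and each sign, with probability at least $c/n$ the variable $\zeta_{2i}$ has that sign and all other $\zeta$'s vanish. On these disjoint events, the candidates and the $x_j$ depend only on $(N_i)$, and $x_j\ne0$ almost surely.

Given $(N_i)$, at least $\bar J\lfloor c_0b\rfloor$ indices $i$ have $v_{i-\widehat k_j}\ne0$ for some $j$. For such an $i$, take the smallest such $j$. For one of the two signs, $\mathcal C(j)-\mathcal C(0)\to-\infty$ as $H\to\infty$. By Fatou's lemma, $\Pr(\widehat J>0)\ge c\bar Jb/n=c\bar Jh$ for a sufficiently large $H=H_n$.

The statements about $\sup_F$ follow from (a)–(c) and Theorem 1–(i), applied to a sequence of laws attaining at least half the supremum. □

### D.5 Proof of Theorem 3

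**Proof of Theorem 3–(i)**

Lemma 6(i) gives $\max_k\max(|X_k|,|X_k'|)=O_p(T_n)$, so Lemma 5 applies. Hence $\Pr(\mathcal R)\to1$, and $y_j/x_j\to1$ in probability uniformly over $j\le J^*$.

By Lemma 4, the contribution of $f$ to $x_j$ and $y_j$ is $o_p(T_n)$ uniformly over $j>J^*$. By (9) and Lemma 6(ii), all these candidates satisfy $|X_{\widehat k_j}|\ge\{1-o_p(1)\}T_n$. Applying Lemma 6(i) with $\lambda>0$ and with $-\lambda$ gives
$$
\max_k\{|X_k|+\lambda|X_k'-\rho X_k|\}\le\{1+\lambda^2/2+o_p(1)\}T_n .
$$
Therefore $|X'_{\widehat k_j}-\rho X_{\widehat k_j}|\le\{\lambda/2+o_p(1)\}T_n$ uniformly over $j>J^*$. As $\lambda$ is arbitrary,
$$
\max_{J^*<j\le\bar J}|y_j/x_j-\rho|=o_p(1).
$$
By (2), with probability tending to one, $\mathcal C$ decreases strictly up to $J^*$. It then increases strictly if $\rho<\gamma$, and continues to decrease strictly if $\rho>\gamma$. □

**Proof of Theorem 3–(ii)**

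For $b\le i<n-b$, isolate the innovation $\zeta_{2i}$ by writing
$$
X_k=\phi\zeta_{2i}v_{i+1-k}+Q_k,\qquad X_k'=\zeta_{2i}v_{i-k}+Q_k',
$$
where $(Q_k,Q_k')_k$ is independent of $\zeta_{2i}$. For constants $A'>A$, let $\mathcal F_i$ be the event that:

1. all other innovations in the sample are at most $An$ in absolute value, and $\max_k\max(|Q_k|,|Q_k'|)\le An/b$;
2. $|\zeta_{2i}|>A'n$ and $\zeta_{2i}(Q_i+Q_{i+1})<0$.

By summation by parts and Lévy's inequality, the bound on $Q$ and $Q'$ fails on a given block of $b$ positions with probability at most $Cb/(An)$. A single innovation exceeds $An$ in absolute value with probability at most $1/(An)$. So the first requirement has probability at least $1/2$ for large $A$. Since $Q_i+Q_{i+1}\neq0$ almost surely, $\Pr(\mathcal F_i)\ge c/(A'n)$. The events $\mathcal F_i$ are disjoint, so the probability of their union is bounded away from zero.

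Take $A'$ large. On $\mathcal F_i$, the sign condition and $v_1=-v_0=w_1$ give $|X_{i+1}|>|X_i|$. Hence $\widehat k_1\ne i$. Lemma 1(i) then yields
$$
|\phi y_1-x_1|\le C|\zeta_{2i}|/b^2+2An/b,\qquad|x_1|\ge(\phi c_0|\zeta_{2i}|-An)/b .
$$
For large $A'$ and $b$, it follows that $|\phi y_1/x_1-1|<1-\phi$. Thus $y_1/x_1>1>\gamma$, and $\widehat J>0$. □

### D.6 Verification of the examples

In this subsection, $F$ is fixed and nondegenerate, and constants may depend on it.

*Assumption 5.* If $f_C''$ is bounded, then $\beta\lesssim h^2$, because $\sum_iw_i=1$ and $\sum_iw_iu_i=0$. For an integer $1\le r\le c_0b/2$, divide the first $\lfloor c_0b\rfloor$ terms of $\sum_iw_i\xi_i$ into $r$ nearly equal groups.

With probability at least $c$, a fixed fraction of the $|\xi_i|$ in a given group exceed a positive constant. By the Paley–Zygmund inequality applied to the signs, the group sum then exceeds $c(br)^{-1/2}$ with conditional probability at least $c$. The remaining terms have a symmetric sum, so
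$$
\Pr(X\ge c\sqrt{r/b})\ge e^{-Cr}.
$$
Taking $r$ to be a suitable multiple of $1+nh^5$ gives $\Pr(|X|\ge A\beta)\ge\exp\{-C_A(1+nh^5)\}$. Thus Assumption 5 holds if $nh^5=o\{\log(1/q_n)\}$.

*Low moments.* Suppose $\mathbb E|\varepsilon_1|^\theta<\infty$ with $1<\theta\le2$. Since $\sum_iv_i=0$, we may center the noise. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iZ_i|^\theta\le2\sum_i\mathbb E|Z_i|^\theta$ for independent centered $Z_i$. With summation by parts and Doob's inequality, it gives $\mathbb EM(\tau)^\theta\lesssim b^{1-\theta}$.

Summing over $O(n/b)$ blocks yields $\max_k|X_k|=O_p\{n^{1/\theta}/(nh)\}$. This is $o_p(1)$ when $h\sim n^{-1/5}$ and $\theta>5/4$, so Corollary 1(a) applies to a fixed curve.
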